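\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\cl}{cl}

\title{The Loss Curves of Large Stepsize\\ Gradient Descent for Logistic Regression}
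\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable logistic regression, gradient descent (GD) with a large constant
stepsize $\eta$ can keep oscillating long after it classifies every example
correctly. Existing work bounds how long this lasts. We ask which loss curves
can occur in the meantime, and what a curve reveals about the data. One law
holds for all data: up to a logarithmic term, the normalized loss $\eta L$ can
at most square in one step. Conversely, every curve that obeys this law with
logarithmic room, and stays away from the ends of the range $[1/\eta,1]$, is
exactly the unstable phase of GD on some dataset. The largest margin of such a
dataset is given, up to a small error, by an explicit semidefinite program.
When the losses are powers of $\eta$, the answer is combinatorial. If $\omega$
is the clique number of a visibility graph of the curve, then the supremum of
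the possible margins is $1/\sqrt\omega$, and the smallest possible rank lies
between $\omega$ and $3\omega-2$. For example, a decreasing curve of length $T$
has critical margin $1/\sqrt{T+1}$, whereas a curve of independent random
values has critical margin about $1/\sqrt{e\ln T}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A run of gradient descent (GD) is usually monitored through its loss curve.
For an objective $L$ and a constant stepsize $\eta$, the method is
\begin{equation}
 \bw_{t+1}:=\bw_t-\eta\nabla L(\bw_t),\qquad t=0,1,2,\ldots,
 \tag{GD}\label{eq:gd}
\end{equation}
and the loss curve is the sequence $L(\bw_t)$. For smooth objectives and small
$\eta$ this sequence decreases. At the stepsizes used to train neural networks
it often rises and falls irregularly, a regime known as the \emph{edge of
stability} \citep{cohen2021}.

Logistic regression on linearly separable data is a standard model of this
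regime. \citet{wu2024} showed that GD passes through an \emph{unstable phase}
of $O(\eta)$ steps and that the loss is monotone once it falls to $1/\eta$.
The length of this phase is now well understood. It is bounded independently
of $\eta$ in the plane \citep{crawshaw2026}, and it is polylogarithmic in
$\eta$ in every dimension \citep{gong2026,wen2026}. For fixed sample size and
margin, only boundedly many of its steps misclassify an example. A long
unstable phase therefore consists mostly of steps at which the training error
is zero and the loss is small, but still above $1/\eta$.

The work closest to ours is that of \citet{gong2026}. They arrange these steps
into nested intervals whose average update directions are pairwise nearly
non-acute. Data with margin $\gamma$ and rank $r$ have room for at most
$\min\{r,\gamma^{-2}\}$ such directions, which bounds the depth of the nesting.
Their intervals are defined from the iterates and serve to count steps. At
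these steps, however, the coefficient of the update is comparable to
$\eta L(\bw_t)$, so some of this geometry should be visible in the loss curve
alone. This suggests an inverse problem that, to our knowledge, has not been
posed. \emph{Which loss curves can the unstable phase produce, and what does a
given curve imply about the margin and the rank of the data?}

We study this problem for the empirical logistic loss
\begin{equation}
 L(\bw):=\frac1n\sum_{i=1}^n\ell(\ip{\bz_i}{\bw}),
 \qquad \ell(m):=\ln(1+e^{-m}),
 \label{eq:loss}
\end{equation}
where $\bz_i:=y_i\mathbf{x}_i$ are the signed examples and $\bw_0:=\mathbf0$.
We answer it for stretches of the run on which no example is misclassified.
\begin{itemize}[leftmargin=*]
 \item \textbf{Exact realization with the best margin.}
 The normalized loss $\eta L(\bw_t)$ can at most square in one step, up to a
 logarithmic term. Away from the ends of its range, this is essentially the
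 only universal restriction. We realize prescribed curves exactly, even curves
 of length polynomial in $\eta$, and we show that a semidefinite program gives
 the largest margin compatible with a curve (Theorem~\ref{thm:sdp}).
 \item \textbf{A combinatorial characterization.}
 When the losses are powers of $\eta$, one integer $\omega$, computed from the
 curve, determines the critical margin exactly and the smallest rank within a
 factor of three (Theorem~\ref{thm:graph}). It accounts both for the nesting
 used by \citet{gong2026} and for a second obstruction, caused by accelerating
 growth of the loss.
 \item \textbf{Proof techniques.}
 (i) We compare each update with later iterates as well as earlier ones.
 (ii) A fixed point argument shows that the resulting inequalities are also
 sufficient. (iii) The pairs of updates that are forced to be non-acute form a
 chordal graph, and a coloring of this graph yields data of low rank.
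\end{itemize}

\paragraph{Notation.}
Norms and inner products are Euclidean. Throughout, $\eta\ge3$ and
$\Lambda:=\ln\eta>1$. The margin of a finite family $\ba=(\ba_t)$ of vectors is
$\mar(\ba):=\max_{\norm{\bu}\le1}\min_t\ip{\ba_t}{\bu}$.

\subsection{Related Work}

\paragraph{Logistic regression.}
On separable data, GD converges in direction to the max-margin classifier for
small stepsizes \citep{soudry2018} and, under a non-degeneracy condition, for
all stepsizes \citep{wu2023}. For a fixed dataset and $\eta\to\infty$, it
approaches a batch perceptron \citep{tyurin2025} and becomes stable within
$O(n/\gamma^2)$ steps \citep{musat2026}. This bound is not uniform over
datasets, already for three examples in three dimensions
\citep{wen2026,musat2026}. For fixed $n$ and a small enough margin,
\citet{wen2026} proved that the worst-case length of the unstable phase in
dimension $d$ is $\Theta((\ln\eta)^{\min\{n,d\}-2})$. These lower bounds build
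particular trajectories, whereas we start from an arbitrary curve. Like them,
we use an extra example in an extra direction to set up the first step. Our
update notation, the bound $\ip{\bw_t}{\bv_t}\le\Lambda$, and the capacity
lemma come from \citet{gong2026}.

\paragraph{Possible convergence curves.}
The model for our question is the theorem of \citet{greenbaum1996} that GMRES
can have any nonincreasing residual curve. \citet{barzilai2025} study when the
loss curve of GD is convex, for smooth convex functions and stepsizes that
guarantee descent. Describing the trajectories of a first-order method by
linear constraints on a Gram matrix is the idea of performance estimation
\citep{drori2014,taylor2017}. There the interpolating function ranges over all
smooth convex functions. Here it must be an empirical logistic loss.

\paragraph{Graphs and orthogonal representations.}
Our semidefinite program is modeled on the theta function of
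\citet{lovasz1979}, with the separator in the role of the handle. The low rank
construction uses a transversality argument of the kind that is standard for
orthogonal representations \citep{lovasz2019}. Visibility graphs of time
series were introduced by \citet{lacasa2008}. Our visibility rule is different
and is not symmetric in time.

\section{Main Results}
\label{sec:main}

All datasets in this paper, including those we construct, satisfy the
following assumption.

\begin{assumption}[Bounded and separable data]
\label{ass:data}
The signed examples satisfy $\norm{\bz_i}\le1$, and their margin
$\mar(\bz_1,\ldots,\bz_n)$ is positive. Examples may be repeated.
\end{assumption}

The \emph{rank} of the data is the dimension of their span. As in
\citet{gong2026}, the phase transition time is
$\tau:=\min\{t\ge0:L(\bw_t)\le1/\eta\}$. From that step on, the loss is
nonincreasing \citep[Theorem~1]{wu2024}.

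\begin{definition}[Curves]
A \emph{curve} is a vector $\lambda\in[1,\infty)^T$. A run of \eqref{eq:gd}
\emph{traces} $\lambda$ if, for some $t_0\ge0$,
\[
 \eta L(\bw_{t_0+t})=\lambda_t\quad(1\le t\le T),
 \qquad
 \min_i\ip{\bz_i}{\bw_{t_0+t}}\ge0\quad(1\le t\le T+1).
\]
It \emph{realizes} $\lambda$ if this holds with $t_0=0$ and $\tau=T+1$.
\end{definition}

The sign condition is automatic at any step with loss at most $(\ln2)/n$. We
prove restrictions for all traced curves, and our constructions realize the
curve as the whole unstable phase after initialization.

To state the first theorem, consider weights $\mu\in(0,\infty)^T$ and vectors
$\ba=(\ba_0,\ldots,\ba_T)$. They define a polygonal path with vertices
$\bp_t:=\sum_{k=1}^{t-1}\mu_k\ba_k$ for $1\le t\le T+1$. Its \emph{clearance}
is
\[
 \cl(\mu,\ba):=\min\big\{\ip{\ba_t}{\bp_s-\bp_t}:\ 1\le t\le T,\ 1\le s\le T+1,\ s\ne t\big\}.
\]
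Nonnegative clearance means that each step leaves its vertex along an inward
normal of the convex hull of the path. Equivalently, $\cl(\mu,\ba)$ is the
smallest of the \emph{backward sums} and \emph{forward sums}
\begin{equation}
 -\sum_{k=s}^{t-1}\mu_k\ip{\ba_k}{\ba_t}\quad(1\le s<t\le T),
 \qquad\quad
 \sum_{k=s}^{t}\mu_k\ip{\ba_s}{\ba_k}\quad(1\le s\le t\le T).
 \label{eq:sums}
\end{equation}
Define
\begin{align}
 \gamma_*(\mu)&:=\max\big\{\mar(\ba):\ \norm{\ba_t}\le1\ (t\ge0),\ \
 \ip{\ba_0}{\ba_t}=0\ (t\ge1),\ \ \cl(\mu,\ba)\ge0\big\},
 \label{eq:sdp}\\
 g(\mu)&:=\min\big(\{\mu_t:1\le t\le T\}\cup\{\mu_t^2/\mu_{t+1}:1\le t<T\}\big).
 \label{eq:g}
\end{align}
The dimension in \eqref{eq:sdp} is unrestricted, so it is a semidefinite
program in the Gram matrix of $\ba_0,\ldots,\ba_T$ and the separator. Its value
does not change when $\mu$ is multiplied by a constant. Orthonormal vectors are
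feasible, so $\gamma_*(\mu)\ge(T+1)^{-1/2}$.

\begin{theorem}
\label{thm:sdp}
Let $\lambda$ be a curve of length $T$.
\begin{enumerate}[label=(\roman*),leftmargin=*,series=main]
 \item \textbf{Speed limit.} If a run with stepsize $\eta$ traces $\lambda$,
 then $\lambda_{t+1}\le\lambda_t(\lambda_t+\Lambda+1)$ for all $t<T$.
\end{enumerate}
Now let $0<\delta\le1/10$ and suppose that
\begin{equation}
 g(\lambda)\ge\frac{25\Lambda}{\delta},
 \qquad
 \sum_{t=1}^T\lambda_t\le\frac{\delta^2\eta}{3T}.
 \label{eq:window}
\end{equation}
\begin{enumerate}[resume*=main]
 \item \textbf{Realization.} There is a dataset with $n\le3T/\delta$ examples
 and margin at least $\gamma_*(\lambda)-3\delta$ on which GD with stepsize
 $\eta$ realizes $\lambda$.
 \item \textbf{Optimality.} If GD with stepsize $\eta$ traces $\lambda$ on a
 dataset with $n\le\delta\eta/\max_t\lambda_t$ examples, then the margin of
 that dataset is at most $\gamma_*(\lambda)+2\delta$.
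\end{enumerate}
\end{theorem}

The theorem is proved in Sections~\ref{sec:geometry}--\ref{sec:sdp}. The first
condition in \eqref{eq:window} keeps the curve above the stability threshold
and below the speed limit by a logarithmic factor. The second keeps the loss
small, and it implies that the dataset in (ii) meets the size condition in
(iii). The losses in (ii) are matched with no error. For example, take $\eta$
large and $\delta=1/(10\sqrt{T+1})$. Then every sequence of $T\le\eta^{1/10}$
numbers in $[\eta^{-1/2},\eta^{-1/3}]$ equals $L(\bw_1),\ldots,L(\bw_{\tau-1})$
on some dataset with margin at least $0.7/\sqrt{T+1}$.

The program \eqref{eq:sdp} can be evaluated for two basic shapes. Both
corollaries of this section are proved in Appendix~\ref{app:corollaries}.

\begin{corollary}[Decreasing and geometric curves]
\label{cor:shapes}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
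 \item If $\lambda$ is nonincreasing, then $\gamma_*(\lambda)^{-2}=T+1$.
 \item If $\lambda_{t+1}=R\lambda_t$ for all $t<T$, where $R>1$, then
 \[
  1+\frac{2R}{R-1}\big(1-R^{1-T}\big)^2\le\gamma_*(\lambda)^{-2}\le1+\frac{2R}{R-1}.
 \]
\end{enumerate}
\end{corollary}

Thus no curve forces a smaller margin than steady descent does. Long geometric
growth at margin $\gamma<1/\sqrt3$ has the critical ratio
$R=(1-\gamma^2)/(1-3\gamma^2)$, and slower growth cannot be sustained.

\paragraph{Curves on a logarithmic scale.}
We next keep only the order of magnitude of each loss. A sequence of runs with
$\eta\to\infty$ has \emph{profile} $h\in(0,1)^T$ if the runs trace curves with
$\lambda_t=\eta^{h_t+o(1)}$ for $1\le t\le T$. The dataset and its size may
change from run to run.

\begin{definition}[Visibility graph]
Set $h_0:=1$. The \emph{visibility graph} of $h$ has vertices $0,\ldots,T$, and
$s<t$ are adjacent, written $s\sim t$, if
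\begin{equation}
 h_k<\max\Big\{h_s,\ \frac{h_s+h_t}{2}\Big\}\qquad\text{for all }s<k<t.
 \label{eq:visible}
\end{equation}
Its clique number is denoted by $\omega(h)$.
\end{definition}

Consecutive vertices are adjacent, and $0$ is adjacent to every other vertex.
Lemma~\ref{lem:chordal} gives the formula
\begin{equation}
 \omega(h)=1+\max_{1\le k\le T}(B_k+F_k),
 \label{eq:omega}
\end{equation}
where
\begin{align*}
 B_k&:=\#\{0\le s<k:\ h_s>h_j\text{ for all }s<j\le k\},\\
 F_k&:=\#\{k<t\le T:\ h_t\ge h_k\text{ and }h_t-h_k>2(h_j-h_k)\text{ for all }k<j<t\}.
\end{align*}
In words, $B_k$ counts the record highs seen when looking back from step $k$.
The number $F_k$ counts the later steps whose height above $h_k$ is more than
twice that of every step in between.

\begin{theorem}
\label{thm:graph}
Let $h\in(0,1)^T$, $\omega:=\omega(h)$, and $\gamma>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
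 \item \textbf{Necessity.} Suppose that a sequence of runs has profile $h$ and
 that all its datasets have margin at least $\gamma$. Then $h_{t+1}\le2h_t$ for
 $1\le t<T$, we have $\omega\le\gamma^{-2}$, and the datasets have rank at
 least $\omega$ for all large $\eta$.
 \item \textbf{Sufficiency.} Suppose that $h_{t+1}\le2h_t$ for $1\le t<T$ and
 $\omega<\gamma^{-2}$. Then for every large $\eta$ there is a dataset in
 $\R^{3\omega-2}$, with margin at least $\gamma$ and with a number of examples
 independent of $\eta$, on which GD realizes a curve with
 $\lambda_t=\eta^{h_t+o(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Sections~\ref{sec:graph} and~\ref{sec:lowrank}. Part (i) puts
no restriction on the sample size or the dimension. Whenever $\gamma^{-2}$ is
not an integer, the theorem lists exactly the profiles that occur at margin
$\gamma$.

\begin{corollary}[Concave, accelerating, and random profiles]
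\label{cor:profiles}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
 \item We have $\omega(h)\le3$ if and only if $h_t\le h_{t+1}$ and
 $h_t+h_{t+2}\le2h_{t+1}$ for all $1\le t\le T-2$.
 \item The increasing profile $h_t=1/2+3^{t-T-1}$ has $B_k=1$ for every $k$,
 and yet $\omega(h)=T+1$.
 \item If $h_1,\ldots,h_T$ are independent and uniform on $(1/2,1)$, then
 $\omega(h)/\ln T\to e$ in probability as $T\to\infty$.
\end{enumerate}
\end{corollary}

By (i), if the margin is at least some $\gamma>1/2$, or if the data have rank
three and a fixed positive margin, then every profile is concave and is
nondecreasing except possibly at its last step. By (iii), GD can produce a
random profile of length $T$ in dimension $O(\ln T)$, while a strictly
decreasing profile needs dimension at least $T+1$. Table~\ref{tab:costs}
collects these values.

\begin{table}[t]
\centering
\caption{Critical value of $\gamma^{-2}$ for curves of length $T\ge2$. The first
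two rows refer to Theorem~\ref{thm:sdp}. The others refer to
Theorem~\ref{thm:graph} and assume $h_{t+1}\le2h_t$. A profile does not record
subpolynomial factors, so a constant profile is easier to produce than a
constant curve.}
\label{tab:costs}
\vspace{0.5em}
\begin{tabular}{ll}
\toprule
Shape & Critical $\gamma^{-2}$\\
\midrule
Nonincreasing curve & $T+1$\\
Geometric curve with ratio $R>1$, as $T\to\infty$ & $3+2/(R-1)$\\
\midrule
Nondecreasing concave profile & $3$\\
Independent uniform profile & $(e+o(1))\ln T$\\
Arbitrary profile $h$ & $\omega(h)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparisons with prior results.}
The bounds of \citet{wu2024}, \citet{crawshaw2026}, \citet{gong2026}, and
\citet{wen2026} concern one statistic of the unstable phase, its length. Our
theorems give matching necessary and sufficient conditions for individual
curves. The reference directions of \citet{gong2026} arise from comparing an
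update with earlier iterates, and their counterpart here is the term $B_k$ in
\eqref{eq:omega}. Corollary~\ref{cor:profiles}(ii) shows that this term alone
can miss an arbitrarily large obstruction. Theorem~\ref{thm:graph}(ii) shows
that, once $F_k$ is added, their capacity bound $\gamma^{-2}$ is attained for
every admissible profile. The base trajectory of \citet{wen2026} grows
geometrically by alternating between two obtuse examples.
Corollary~\ref{cor:shapes}(ii) shows that, for long geometric curves, no
configuration in any dimension has a better margin than such a pair together
with a setup direction.

\paragraph{Limitations.}
We do not describe steps that misclassify an example, or losses within a
logarithmic factor of $1/\eta$. The smallest rank is determined only within a
factor of three, and we do not decide the boundary case $\omega=\gamma^{-2}$.
As in the known lower bounds, our datasets are tuned to the stepsize, so the
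results concern possible behavior and not typical behavior. Their size grows
with $T$. Some growth is unavoidable for exact realization: for fixed $\eta$
the curve is a smooth function of the Gram matrix of the data, so realizing an
open set of curves requires $n(n+1)/2\ge T$.

\section{Analysis}
\label{sec:analysis}

The proofs rest on one picture. Along a traced curve, every iterate lies in the
cone of correct classifiers. It also lies near the boundary of that cone,
because otherwise the loss would be below $1/\eta$, and the update points along
an approximate inward normal. So the trajectory has clearance at least
$-\Lambda$. Conversely, given a path with clearance at least $4\Lambda$, we
place one example at each vertex and adjust the examples until GD produces the
prescribed losses. It then remains to decide which margins and ranks allow such
a path.

\subsection{Update geometry along a traced curve}
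\label{sec:geometry}

Following \citet{gong2026}, put
\[
 q_{i,t}:=\frac1{1+\exp(\ip{\bz_i}{\bw_t})},\qquad
 \mu_t:=\frac\eta n\sum_{i=1}^nq_{i,t},\qquad
 \bv_t:=\frac{\sum_iq_{i,t}\bz_i}{\sum_iq_{i,t}}.
\]
Then $\bw_{t+1}-\bw_t=\mu_t\bv_t$ and $\bv_t\in\conv\{\bz_1,\ldots,\bz_n\}$. The
weight of an example is a function of its loss:
\begin{equation}
 q_{i,t}=1-\exp\big(-\ell(\ip{\bz_i}{\bw_t})\big).
 \label{eq:weight}
\end{equation}
Suppose that the run traces $\lambda$, and shift the time index so that the
traced steps are $1,\ldots,T$. The first update of the run has coefficient
$\eta/2$. Hence the first traced iterate can be written as $\bw_1=S_0\bv_0$
with $S_0\ge\eta/2$, where $\bv_0\in\conv\{\bz_1,\ldots,\bz_n\}$ now denotes the
weighted average of all preceding update directions. Write
$\bv:=(\bv_0,\ldots,\bv_T)$, $\mu:=(\mu_1,\ldots,\mu_T)$, and
$\Sigma:=\sum_t\lambda_t$. The margin of $\bv$ is at least that of the data.

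\begin{lemma}[Trajectory estimates]
\label{lem:basic}
We have $\cl(\mu,\bv)\ge-\Lambda$ and, for $1\le t\le T$,
\[
 \max\Big\{\frac12,\ 1-\frac{n\lambda_t}{\eta}\Big\}\lambda_t\le\mu_t\le\lambda_t,
 \qquad
 0\le\ip{\bv_0}{\bv_t}\le\frac{2(\Lambda+\Sigma)}{\eta}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and let $m_i:=\ip{\bz_i}{\bw_t}\ge0$. Each loss $f=\ell(m_i)$ is at most
$\min\{\ln2,n\lambda_t/\eta\}$, and $f(1-f/2)\le1-e^{-f}\le f$. Summing
\eqref{eq:weight} over $i$ gives the bounds on $\mu_t$.

By convexity, $q_{i,t}(m_i-\Lambda)\le\ell(\Lambda)-\ell(m_i)$. The right sides
sum to $n\ell(\Lambda)-nL(\bw_t)$, which is negative because
$\ell(\Lambda)<1/\eta\le L(\bw_t)$. Hence $\ip{\bv_t}{\bw_t}\le\Lambda$. On the
other hand $\ip{\bv_t}{\bw_s}\ge0$ for all $1\le s\le T+1$, since these iterates
have nonnegative margins. As $\bp_s-\bp_t=\bw_s-\bw_t$, the clearance is at
least $-\Lambda$. Finally,
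$0\le\ip{\bw_1}{\bv_t}\le\Lambda+\norm{\bw_t-\bw_1}\le\Lambda+\Sigma$, and we
divide by $S_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}(i)]
Convexity of $L$ and $\eta\nabla L(\bw_{t+1})=-\mu_{t+1}\bv_{t+1}$ give
$\lambda_{t+1}-\lambda_t\le-\mu_t\mu_{t+1}\ip{\bv_t}{\bv_{t+1}}$. The forward sum
for the pair $(t,t+1)$ is at least $-\Lambda$, so
$-\mu_{t+1}\ip{\bv_t}{\bv_{t+1}}\le\mu_t+\Lambda$. Combine these and use
$\mu_t\le\lambda_t$.
\end{proof}

\subsection{From a path to a dataset}
\label{sec:realize}

The next lemma is a converse of Lemma~\ref{lem:basic}, and both theorems use it.
The example $\ba_t$ will drive step $t$ and will be negligible at the other
steps $1,\ldots,T$. The first iterate is a large multiple of $\ba_0$, so the
small inner product $\beta_t=\ip{\ba_0}{\ba_t}$ lets us set the loss of $\ba_t$
at its own step.

\begin{lemma}[Realization]
\label{lem:realize}
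Let $N\ge1$ be an integer, $n:=N+T$, and $0<\rho\le1/4$. Suppose that
\begin{equation}
 2\Lambda\le\lambda_t\le\frac{\eta}{2n}\quad(1\le t\le T),
 \qquad
 \Sigma:=\sum_t\lambda_t\le\frac{\rho\eta}{5},
 \label{eq:realize-range}
\end{equation}
and define
\begin{equation}
 \mu_t:=\frac\eta n\big(1-e^{-n\lambda_t/\eta}\big).
 \label{eq:target}
\end{equation}
Suppose also that there are vectors $\ba=\ba(\beta)$ in the unit ball of $\R^d$,
depending continuously on $\beta\in[-\rho,\rho]^T$, such that for every $\beta$
\begin{equation}
 \ip{\ba_0}{\ba_t}=\beta_t\quad(1\le t\le T),\qquad
 \frac34\le\norm{\ba_0}\le1-\frac TN,\qquad
 \cl(\mu,\ba)\ge4\Lambda.
 \label{eq:family}
\end{equation}
Then there are a value of $\beta$ and a dataset of $n$ examples in $\R^d$, with
margin at least $\mar(\ba(\beta))-T/N$, on which GD with stepsize $\eta$
realizes $\lambda$.
\end{lemma}

\begin{proof}
\emph{The data.} Given $\beta$, take $\bz_t:=\ba_t$ with multiplicity $n_t:=1$
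for $1\le t\le T$, and
\[
 \bz_0:=\ba_0-\frac1N\sum_{t=1}^T\ba_t
\]
with multiplicity $n_0:=N$. These vectors lie in the unit ball and have margin
at least $\mar(\ba)-T/N$. All weights at $\bw_0=\mathbf0$ equal $1/2$, so the
first iterate is $\bw_1=A\ba_0$ with $A:=\eta N/(2n)$. By \eqref{eq:family},
$T/N\le1/4$. Therefore $A\ge2\eta/5$ and
\begin{equation}
 \ip{\bz_0}{\bw_1}\ge A\Big(\frac9{16}-\frac{T\rho}{N}\Big)\ge\frac\eta5\ge4\Sigma.
 \label{eq:root-margin}
\end{equation}

\emph{A trial trajectory.} Besides $\beta$, we use unknowns
$f_{j,t}\in[0,\eta^{-3}]$ for $0\le j\le T$ and $1\le t\le T$ with $j\ne t$.
They are guesses for the loss of $\bz_j$ at step $t$. Define
\[
 E_t:=\sum_{j\ne t}n_jf_{j,t},\qquad
 f_{t,t}:=\frac{n\lambda_t}{\eta}-E_t,\qquad
 m_t:=\ell^{-1}(f_{t,t}),\qquad
 \bw_{t+1}:=\bw_t+\frac\eta n\sum_{j=0}^Tn_j\big(1-e^{-f_{j,t}}\big)\bz_j .
\]
Since $0\le E_t\le n\eta^{-3}$, \eqref{eq:realize-range} gives
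$1/\eta\le f_{t,t}\le1/2$, and hence $0<m_t<\Lambda$. The function $1-e^{-f}$ is
$1$-Lipschitz on $[0,\infty)$, so
$\norm{\bw_{t+1}-\bw_t-\mu_t\ba_t}\le2\eta E_t/n\le2\eta^{-2}$. As
$T\le\Sigma\le\eta$, these errors sum to at most $1$. Using the clearance,
$\mu_t\le\lambda_t$, $\Sigma\ge2\Lambda$, and \eqref{eq:root-margin}, we obtain
for $1\le t\le T+1$
\begin{equation}
 \ip{\ba_j}{\bw_t-\bw_j}\ge3\Lambda\quad(1\le j\le T,\ j\ne t),\qquad
 \norm{\bw_t-\bw_1}\le\Sigma+1,\qquad
 \ip{\bz_0}{\bw_t}\ge3\Lambda.
 \label{eq:trial}
\end{equation}

\emph{The fixed point.} Map the unknowns $(\beta,f)$ to $(\beta',f')$, where
\[
 \beta'_t:=\frac{m_t-\ip{\ba_t}{\bw_t-\bw_1}}{A},\qquad
 f'_{0,t}:=\ell(\ip{\bz_0}{\bw_t}),\qquad
 f'_{j,t}:=\ell\big(m_j+\ip{\ba_j}{\bw_t-\bw_j}\big)\quad(j\ne0,t).
\]
By \eqref{eq:trial}, $|\beta'_t|\le(\Lambda+\Sigma+1)/A\le5\Sigma/\eta\le\rho$
and $0\le f'_{j,t}\le\ell(3\Lambda)\le\eta^{-3}$. So this is a continuous map
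from a compact box to itself, and Brouwer's theorem gives a fixed point.

At the fixed point,
$\ip{\bz_t}{\bw_t}=A\beta_t+\ip{\ba_t}{\bw_t-\bw_1}=m_t$. It follows that
$f_{j,t}=\ell(\ip{\bz_j}{\bw_t})$ for all $j$ and all $1\le t\le T$. By
\eqref{eq:weight}, the trial trajectory is then the trajectory of GD, and
\[
 \eta L(\bw_t)=\frac\eta n(f_{t,t}+E_t)=\lambda_t>1\qquad(1\le t\le T).
\]
By \eqref{eq:trial} and $m_j>0$, all margins at steps $1,\ldots,T+1$ are
positive. In particular the data are separable. At step $T+1$ all margins are
at least $3\Lambda$, so $L(\bw_{T+1})\le\eta^{-3}$. Since also
$L(\bw_0)=\ln2>1/\eta$, we have $\tau=T+1$.
\end{proof}

\subsection{The largest margin of a curve}
\label{sec:sdp}

Lemma~\ref{lem:basic} gives clearance $-\Lambda$, the program \eqref{eq:sdp}
asks for $0$, and Lemma~\ref{lem:realize} needs $4\Lambda$. The next lemma
closes both gaps at a small cost in margin. It is where the quantity $g$ of
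\eqref{eq:g} enters.

\begin{lemma}[Correction]
\label{lem:correct}
Let $0<\delta\le1/10$, $\kappa:=(1-\delta)^2$, and $\mu\in(0,\infty)^T$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
 \item Let $\bb_0,\ldots,\bb_T$ lie in the unit ball. There are vectors
 $\ba_0,\ldots,\ba_T$, depending continuously on
 $\alpha\in[-\delta/(2T),\delta/(2T)]^T$, such that
 \begin{align*}
  \norm{\ba_t}^2&=\kappa(\norm{\bb_t}^2+\delta)\le1-\delta,
  &\mar(\ba)&\ge(1-\delta)\mar(\bb),\\
  \ip{\ba_0}{\ba_t}&=\kappa(\ip{\bb_0}{\bb_t}+\alpha_t)\quad(t\ge1),
  &\cl(\mu,\ba)&\ge\kappa\big(\cl(\mu,\bb)+\delta g(\mu)/4\big).
 \end{align*}
 \item If $(1-\delta)\lambda_t\le\mu_t\le\lambda_t$ for all $t$, then
 $g(\mu)\ge\kappa g(\lambda)$, and each of $\gamma_*(\mu)$ and
 $\gamma_*(\lambda)$ is at least $1-\delta$ times the other.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $M$ be the symmetric matrix, indexed by $0,\ldots,T$, with entries
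\[
 M_{tt}=\delta,\qquad M_{0t}=\alpha_t\quad(t\ge1),\qquad
 M_{t,t+1}=-\frac\delta4\min\Big\{1,\frac{\mu_t}{\mu_{t+1}}\Big\}\quad(1\le t<T),
\]
and zeros elsewhere. It is diagonally dominant, hence positive semidefinite.
Let $\mathbf{c}_t$ be the columns of $M^{1/2}$, which depend continuously on
$\alpha$, and let $\ba_t:=(1-\delta)(\bb_t,\mathbf{c}_t)$ be the scaled
concatenation. Then $\ip{\ba_s}{\ba_t}=\kappa(\ip{\bb_s}{\bb_t}+M_{st})$, and a
separator of $\bb$, padded with zeros, gives the margin bound. The contribution
of $M$ to the backward sum for $(s,t)$ is
$(\delta/4)\min\{\mu_{t-1},\mu_{t-1}^2/\mu_t\}$. Its contribution to the
forward sum is at least $\delta\mu_s-\delta\mu_s/4$. Both are at least
$\delta g(\mu)/4$.

(ii) The bound on $g$ is immediate. If $\ba$ is feasible in \eqref{eq:sdp} for
$\mu$, multiply $\ba_t$ by $\mu_t/\lambda_t$ for each $t\ge1$. With the weights
$\lambda$, the new vectors give the same path, so they are feasible for
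$\lambda$. In the other direction, multiply by $(1-\delta)\lambda_t/\mu_t$,
which dilates the path. All these factors lie in $[1-\delta,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}(ii)]
Let $N:=\lceil2T/\delta\rceil$. Then $n=N+T\le3T/\delta$, and
$n\lambda_t/\eta\le\delta$ by \eqref{eq:window}. So the weights
\eqref{eq:target} satisfy $(1-\delta)\lambda_t\le\mu_t\le\lambda_t$. Let $\bb$
attain $\gamma_*(\mu)$. We may lengthen $\bb_0$ so that $\norm{\bb_0}=1$. Put
$\rho:=\kappa\delta/(2T)$, and let $\ba(\beta)$ be given by
Lemma~\ref{lem:correct}(i) with $\alpha=\beta/\kappa$.

Since $\kappa\ge0.81$, the conditions \eqref{eq:window} imply
\eqref{eq:realize-range}. For \eqref{eq:family}, we have
$\ip{\ba_0}{\ba_t}=\beta_t$,
\[
 0.9\le\norm{\ba_0}\le1-\frac\delta2\le1-\frac TN,
 \qquad
 \cl(\mu,\ba)\ge\frac{\kappa^2\delta g(\lambda)}{4}\ge\frac{25\kappa^2}{4}\Lambda\ge4\Lambda.
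\]
Lemma~\ref{lem:realize} now gives a dataset on which GD realizes $\lambda$. Its
margin is at least
$(1-\delta)^2\gamma_*(\lambda)-\delta/2\ge\gamma_*(\lambda)-3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}(iii)]
Let $\gamma$ be the margin of the data, and take $\mu$ and $\bv$ from
Lemma~\ref{lem:basic}. The bound on $n$ gives
$(1-\delta)\lambda_t\le\mu_t\le\lambda_t$. By \eqref{eq:window},
$0\le\ip{\bv_0}{\bv_t}\le4\Sigma/\eta\le\delta/(2T)$. Apply
Lemma~\ref{lem:correct}(i) with $\bb=\bv$ and $\alpha_t=-\ip{\bv_0}{\bv_t}$. The
resulting vectors satisfy $\ip{\ba_0}{\ba_t}=0$ and have clearance at least
$\kappa(25\kappa/4-1)\Lambda>0$. They are therefore feasible for $\mu$, and
$\gamma_*(\lambda)\ge(1-\delta)\gamma_*(\mu)\ge(1-\delta)^2\gamma\ge\gamma-2\delta$.
\end{proof}

\subsection{The visibility graph}
\label{sec:graph}

We first show that adjacent steps have asymptotically non-acute update
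directions. The two terms of the maximum in \eqref{eq:visible} correspond to
the two terms of the minimum below.

\begin{lemma}[Visibility inequality]
\label{lem:visible}
In the setting of Lemma~\ref{lem:basic}, let $1\le s<t\le T$ and
$S:=\sum_{s<k<t}\mu_k$. Then
\[
 \ip{\bv_s}{\bv_t}\le\frac{\Lambda}{\mu_s}
 +\frac{S}{\mu_s}\min\Big\{1,\ \frac{S+\Lambda}{\mu_t}\Big\}.
\]
\end{lemma}

\begin{proof}
The backward sum for $(s,t)$ is at least $-\Lambda$, so
$\mu_s\ip{\bv_s}{\bv_t}\le\Lambda-\sum_{s<k<t}\mu_k\ip{\bv_k}{\bv_t}$. For
$s<k<t$, the forward sum for $(k,t)$ gives
$-\mu_t\ip{\bv_k}{\bv_t}\le\Lambda+\sum_{j=k}^{t-1}\mu_j\le\Lambda+S$. Also
$-\ip{\bv_k}{\bv_t}\le1$. Substitute the smaller of these two bounds.
\end{proof}

The following is the capacity lemma of \citet[Lemma~3.3]{gong2026}, for a
general tolerance $\theta$. We include their short argument.

\begin{lemma}[Capacity]
\label{lem:capacity}
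Suppose that $\bb_1,\ldots,\bb_m$ lie in the unit ball, have margin at least
$\gamma>0$, and satisfy $\ip{\bb_i}{\bb_j}\le\theta<\gamma^2$ for $i\ne j$.
Then they are linearly independent, and $m\gamma^2\le1+(m-1)\theta$.
\end{lemma}

\begin{proof}
The inequality follows from
$m^2\gamma^2\le\norm{\sum_i\bb_i}^2\le m+m(m-1)\theta$. Since the margin is
positive, a linear dependence has coefficients of both signs. It thus gives a
vector $\sum_{i\in I}c_i\bb_i=\sum_{j\in J}c_j\bb_j$ with positive coefficients
and disjoint nonempty sets $I,J$. Let $c_I$ and $c_J$ be the two coefficient
sums. The squared norm of this vector is at least $\gamma^2c_Ic_J$ and at most
$\theta c_Ic_J$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(i)]
Theorem~\ref{thm:sdp}(i) gives $h_{t+1}\le2h_t$. By Lemma~\ref{lem:basic},
$\mu_t=\eta^{h_t+o(1)}$, and $\ip{\bv_0}{\bv_t}\to0$ because every $h_k<1$ for
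$k\ge1$. Let $1\le s<t$ be adjacent. In Lemma~\ref{lem:visible} we have
$\Lambda/\mu_s\to0$. If $t=s+1$, then $S=0$. Otherwise $S=\eta^{\bar h+o(1)}$
with $\bar h:=\max_{s<k<t}h_k>0$. By \eqref{eq:visible}, either $\bar h<h_s$ and
$S/\mu_s\to0$, or $2\bar h<h_s+h_t$ and $S(S+\Lambda)/(\mu_s\mu_t)\to0$. In
every case $\limsup\ip{\bv_s}{\bv_t}\le0$.

Fix $0<\theta<\gamma^2$. For large $\eta$, Lemma~\ref{lem:capacity} applies to
the vectors $\bv_t$ indexed by a largest clique. They lie in the span of the
data, so the rank is at least $\omega$. Letting $\theta\to0$ gives
$\omega\gamma^2\le1$.
\end{proof}

For the converse we need to color the graph with $\omega$ colors. Order the
vertices by height, writing $s\succ k$ if $h_s>h_k$, or if $h_s=h_k$ and $s>k$.
The highest vertex is $0$. The next lemma says that removing the vertices from
the lowest upward is a perfect elimination order, so the graph is chordal
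\citep{fulkerson1965}.

\begin{lemma}[Chordality]
\label{lem:chordal}
For every vertex $k$, the neighbors $s$ of $k$ with $s\succ k$ form a clique.
Consequently \eqref{eq:omega} holds, and the graph has a proper coloring with
$\omega(h)$ colors.
\end{lemma}

\begin{proof}
Write $\psi(x,y):=\max\{x,(x+y)/2\}$, which is nondecreasing in $x$. Let $s<t$
be neighbors of $k$ with $s,t\succ k$, and let $s<j<t$. We must show that
$h_j<\psi(h_s,h_t)$.

If $j>k$, then $k<j<t$. So $k\sim t$ and $h_k\le h_s$ give
$h_j<\psi(h_k,h_t)\le\psi(h_s,h_t)$.

If $j\le k$, then $s<k$, so $s\succ k$ means $h_k<h_s$. This settles $j=k$. For
$j<k$, the edge $s\sim k$ gives $h_j<\psi(h_s,h_k)=h_s\le\psi(h_s,h_t)$.

Hence $s\sim t$. For $k\ge1$, the higher neighbors of $k$ to its left and right
are exactly the vertices counted by $B_k$ and $F_k$. Every clique consists of
its lowest vertex and some higher neighbors of that vertex, which proves
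\eqref{eq:omega}. Finally, color the vertices greedily from the highest
downward. Each has at most $\omega(h)-1$ neighbors that are already colored.
\end{proof}

\subsection{Completing the proof}
\label{sec:lowrank}

Assigning an orthonormal vector to each color gives margin $\omega^{-1/2}$. We
perturb this assignment so that the inner products on edges can be prescribed
freely while all other inner products stay positive. Three coordinates per
color suffice, because each vertex has at most one higher neighbor of each
color, and a quadratic polynomial can single out that neighbor.

\begin{lemma}[Low rank representation]
\label{lem:frame}
Let $\mathcal E$ be the edge set of the visibility graph, and let
$0<\gamma<\omega^{-1/2}$. There are an integer $N\ge1$, a number
$0<\rho\le1/(4T)$, and vectors $\ba_0,\ldots,\ba_T\in\R^{3\omega-2}$ depending
continuously on $y\in[-\rho,\rho]^{\mathcal E}$, such that
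\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
 \item $\ip{\ba_s}{\ba_t}=y_{st}$ if $s\sim t$, and $\ip{\ba_s}{\ba_t}>0$ otherwise;
 \item $3/4<\norm{\ba_t}<1-T/N$ for all $t$, and $\mar(\ba)>\gamma+T/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A base point.} Fix a proper coloring with $\omega$ colors. Vertex $0$ is
alone in its color. Write $\R^{3\omega-2}=\R\oplus(\R^3)^{\omega-1}$, with the
first block for the color of $0$ and one block for each other color. Choose $c$
with $\max\{3/4,\gamma\sqrt\omega\}<c<1$. Let $\bb_0:=c$ in the first block,
and for $t\ge1$ let $\bb_t:=(c,\varepsilon t,\varepsilon t^2)$ in the block of
the color of $t$. Here $\varepsilon>0$ is so small that all norms are below
one. The normalized sum of the first basis vectors of the blocks shows that
$\mar(\bb)\ge c/\sqrt\omega>\gamma$. Choose $N$ so large that $\bb$ satisfies
(b). Then (b) holds in a neighborhood of $\bb$. All inner products
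$\ip{\bb_s}{\bb_t}$ are nonnegative, and they vanish on edges.

\emph{First-order perturbations.} The derivative of $\ip{\ba_s}{\ba_t}$ at
$\bb$ in the direction $\bxi=(\bxi_0,\ldots,\bxi_T)$ is
\[
 D_{st}(\bxi):=\ip{\bxi_s}{\bb_t}+\ip{\bb_s}{\bxi_t}.
\]
We claim that for every $y\in\R^{\mathcal E}$ there is a $\bxi$ with
$D_{st}(\bxi)=y_{st}$ on edges and $D_{st}(\bxi)>0$ on all other pairs $s\ne t$.

Put $\bxi_0:=\mathbf0$ and choose the remaining $\bxi_t$ from the highest vertex
downward. When choosing $\bxi_t$, we meet the requirements for all pairs
$\{s,t\}$ with $s\succ t$. The first block of $\bxi_t$ is determined by
$D_{0t}=y_{0t}$. Now fix any other color. For every polynomial $P$ of degree at
most two, the corresponding block of $\bxi_t$ can be chosen so that
$\ip{\bb_s}{\bxi_t}=P(s)$ for all $s$ of that color. By
Lemma~\ref{lem:chordal}, at most one vertex $s'\succ t$ of that color is
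adjacent to $t$. Take
\[
 P(s):=y_{s't}-\ip{\bxi_{s'}}{\bb_t}+K(s-s')^2,
\]
or $P:=K$ if there is no such $s'$. Then $D_{s't}=y_{s't}$, and for large $K$ we
have $D_{st}>0$ for all other $s\succ t$ of that color. This proves the claim.

\emph{Exact perturbations.} Let $\Phi(\ba):=(\ip{\ba_s}{\ba_t})_{s\sim t}$. By
the claim, the derivative of $\Phi$ at $\bb$ is surjective. So $\Phi^{-1}(0)$ is
a smooth manifold near $\bb$, and its tangent space is the kernel of that
derivative. Let $\bxi$ be given by the claim for $y=0$, and move a short
distance from $\bb$ along a curve in $\Phi^{-1}(0)$ with initial velocity
$\bxi$. We reach a point $\bb'$ at which (b) holds, all inner products off the
edges are positive, and the derivative of $\Phi$ is still surjective. By the
implicit function theorem, $\Phi$ has a continuous right inverse near $0$ that
sends $0$ to $\bb'$. Restrict it to a small enough cube.
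\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(ii)]
Take $N$ and $\rho$ from Lemma~\ref{lem:frame}. They do not depend on $\eta$.
To break ties among the heights, let
\[
 \lambda_t:=\eta^{h_t}\exp\big(\phi_t\sqrt\Lambda\big),\qquad \phi_t:=1-3^{-t}.
\]
Then $\lambda_t=\eta^{h_t+o(1)}$, so \eqref{eq:realize-range} holds for large
$\eta$, and the weights \eqref{eq:target} satisfy $\mu_t/\lambda_t\to1$. From
$h_{t+1}\le2h_t$ and $2\phi_t-\phi_{t+1}\ge1/3$ we get
$g(\lambda)\ge\exp(\sqrt\Lambda/3)$. Hence $g(\mu)/\Lambda\to\infty$.

Define $\ba(\beta)$ by Lemma~\ref{lem:frame} with
\[
 y_{0t}:=\beta_t,\qquad
 y_{st}:=-\rho\min\{1,\mu_s/\mu_t\}\quad(1\le s<t,\ s\sim t).
\]
We bound the sums \eqref{eq:sums} uniformly in $\beta$.

\emph{Forward sums.} In the forward sum for $(s,t)$, the term $k=s$ is at least
$9\mu_s/16$, and every other term is at least $-\rho\mu_s$. Since
$T\rho\le1/4$, the sum is at least $\mu_s/4\ge g(\mu)/4$.

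\emph{Backward sums.} In the backward sum for $(s,t)$, the neighbors of $t$
contribute
\[
 W:=\rho\sum_{s\le k<t,\ k\sim t}\min\{\mu_k,\ \mu_k^2/\mu_t\}\ \ge\ \rho\,g(\mu),
\]
where the inequality uses the term $k=t-1$. A vertex $j$ with $s\le j<t$ that is
not adjacent to $t$ contributes at least $-\mu_j$. Let $k$ be the last maximizer
of $h$ on $\{j+1,\ldots,t-1\}$. All heights strictly between $k$ and $t$ are
below $h_k$, so $k\sim t$. Since $j$ is not adjacent to $t$, we have
$h_k\ge h_j$ and $2h_k\ge h_j+h_t$. Also $\phi_k>\phi_j$, and
$2\phi_k>\phi_j+\phi_t$ because $2\cdot3^{-k}<3^{-j}$. Therefore
\[
 \mu_j=o(\mu_k),\qquad \mu_j=o(\mu_k^2/\mu_t),
\]
and so $\mu_j=o(W)$. There are at most $T$ such vertices $j$. For large $\eta$
the backward sum is thus at least $W/2\ge\rho g(\mu)/2$.

It follows that $\cl(\mu,\ba(\beta))\ge4\Lambda$ for all $\beta$ once $\eta$ is
large. The other conditions in \eqref{eq:family} are part of
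Lemma~\ref{lem:frame}. Lemma~\ref{lem:realize} now gives $N+T$ examples in
$\R^{3\omega-2}$, with margin at least $\gamma$, on which GD realizes $\lambda$.
\end{proof}

\section{Conclusion}

We described the loss curves that large stepsize GD can trace on separable
logistic regression while it classifies the data correctly. Away from the ends
of their range, they are limited only by a quadratic bound on one-step growth.
The best margin for a curve is given by a semidefinite program and, on a
logarithmic scale, by a clique number, which also determines the smallest rank
up to a factor of three. It remains open to find that rank exactly, to describe
the profiles available with a fixed number of examples, and to include steps
that misclassify.

\subsection*{AI use statement}
The question, the proofs, and the text of this paper were produced by an AI
system. The proofs have not been formally verified.

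\begin{thebibliography}{99}
\small

\bibitem[Barzilai et~al.(2025)]{barzilai2025}
G.~Barzilai, O.~Shamir, and M.~Zamani.
Are convex optimization curves convex?
\emph{Transactions on Machine Learning Research}, 2025.

\bibitem[Cohen et~al.(2021)]{cohen2021}
J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar.
Gradient descent on neural networks typically occurs at the edge of stability.
In \emph{ICLR}, 2021.

\bibitem[Crawshaw and Liu(2026)]{crawshaw2026}
M.~Crawshaw and M.~Liu.
Tight bounds for logistic regression with large stepsize gradient descent in low dimension.
arXiv:2602.12471, 2026.

\bibitem[Devroye(1987)]{devroye1987}
L.~Devroye.
Branching processes in the analysis of the heights of trees.
\emph{Acta Informatica}, 24:277--298, 1987.

\bibitem[Drori and Teboulle(2014)]{drori2014}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel approach.
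\emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem[Fulkerson and Gross(1965)]{fulkerson1965}
D.~R. Fulkerson and O.~A. Gross.
Incidence matrices and interval graphs.
\emph{Pacific Journal of Mathematics}, 15:835--855, 1965.

\bibitem[Gong and Li(2026)]{gong2026}
X.~Gong and A.~Li.
Improved convergence of large stepsize gradient descent for logistic regression.
arXiv:2610.06675, 2026.

\bibitem[Greenbaum et~al.(1996)]{greenbaum1996}
A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v{s}.
Any nonincreasing convergence curve is possible for GMRES.
\emph{SIAM Journal on Matrix Analysis and Applications}, 17:465--469, 1996.

\bibitem[Lacasa et~al.(2008)]{lacasa2008}
L.~Lacasa, B.~Luque, F.~Ballesteros, J.~Luque, and J.~C. Nu\~no.
From time series to complex networks: the visibility graph.
\emph{PNAS}, 105:4972--4975, 2008.

\bibitem[Lov\'asz(1979)]{lovasz1979}
L.~Lov\'asz.
On the Shannon capacity of a graph.
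\emph{IEEE Transactions on Information Theory}, 25:1--7, 1979.

\bibitem[Lov\'asz(2019)]{lovasz2019}
L.~Lov\'asz.
\emph{Graphs and Geometry}. American Mathematical Society, 2019.

\bibitem[Musat and Boumal(2026)]{musat2026}
A.-A. Musat and N.~Boumal.
Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression.
arXiv:2610.26748, 2026.

\bibitem[Pittel(1994)]{pittel1994}
B.~Pittel.
Note on the heights of random recursive trees and random $m$-ary search trees.
\emph{Random Structures \& Algorithms}, 5:337--347, 1994.

\bibitem[Resnick(1987)]{resnick1987}
S.~I. Resnick.
\emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem[Soudry et~al.(2018)]{soudry2018}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro.
The implicit bias of gradient descent on separable data.
\emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

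\bibitem[Taylor et~al.(2017)]{taylor2017}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of first-order methods.
\emph{Mathematical Programming}, 161:307--345, 2017.

\bibitem[Tyurin(2025)]{tyurin2025}
A.~Tyurin.
From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes.
In \emph{AAAI}, 2025. arXiv:2412.08424.

\bibitem[Wen et~al.(2026)]{wen2026}
H.~Wen, K.~Wen, and J.~Teng.
Tight transition time bounds for separable logistic regression at the edge of stability.
arXiv:2610.01459, 2026.

\bibitem[Wu et~al.(2023)]{wu2023}
J.~Wu, V.~Braverman, and J.~D. Lee.
Implicit bias of gradient descent for logistic regression at the edge of stability.
In \emph{NeurIPS}, 2023. arXiv:2305.11788.

\bibitem[Wu et~al.(2024)]{wu2024}
J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu.
Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency.
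In \emph{COLT}, 2024. arXiv:2402.15926.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:corollaries}

\subsection{Proof of Corollary~\ref{cor:shapes}}

Let $\ba$ attain $\gamma:=\gamma_*(\lambda)$, with separator $\bu$.

(i) Fix $t\ge2$ and put $U_s:=\sum_{k=s}^{t-1}\lambda_k\ip{\ba_k}{\ba_t}$ for
$1\le s<t$. These numbers are nonpositive, because the backward sums are
nonnegative. Since $1/\lambda_s$ is nondecreasing, summation by parts gives
\[
 \sum_{k=1}^{t-1}\ip{\ba_k}{\ba_t}
 =\frac{U_1}{\lambda_1}+\sum_{s=2}^{t-1}\Big(\frac1{\lambda_s}-\frac1{\lambda_{s-1}}\Big)U_s\le0.
\]
As $\ba_0$ is orthogonal to the other vectors,
$(T+1)^2\gamma^2\le\norm{\sum_{t=0}^T\ba_t}^2\le T+1$. Orthonormal vectors attain
this bound.

(ii) Put $\lambda_{T+1}:=R\lambda_T$ and $\by_t:=\bp_t/\lambda_t$, where the
path has weights $\lambda$. Then $\by_1=\mathbf0$, $R\by_{t+1}=\by_t+\ba_t$, and
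$\ip{\by_t}{\ba_t}\le0$ by the backward sum for $(1,t)$. It follows by induction
that $\norm{\by_t}^2\le1/(R^2-1)$, and also
$\ip{\by_t}{\by_{t+1}}\le\norm{\by_t}^2/R$. Since
$\by_t=\sum_{k=1}^{t-1}R^{k-t}\ba_k$, the vector $\by:=\by_T+\by_{T+1}$ satisfies
\[
 \norm{\by}^2\le\frac{2+2/R}{R^2-1}=\frac{2}{R(R-1)},
 \qquad
 \ip{\by}{\bu}\ge\frac{2\gamma(1-R^{1-T})}{R-1}.
\]
It is nonzero and orthogonal to $\ba_0$. Bessel's inequality gives
$1\ge\gamma^2+\ip{\by}{\bu}^2/\norm{\by}^2$, which is the lower bound on
$\gamma^{-2}$.

For the upper bound, let $\ba_1,\ldots,\ba_T$ alternate between two unit vectors
with inner product $-1/R$, and let $\ba_0$ be a unit vector orthogonal to both.
Read each backward sum from $k=t-1$ downward and each forward sum from $k=s$
upward. The first term is positive, and the terms cancel in consecutive pairs,
so the clearance is nonnegative. The two alternating vectors have squared
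margin $(1-1/R)/2$. Inverse squared margins of mutually orthogonal families
add, so $\mar(\ba)^{-2}=1+2R/(R-1)$. \qed

\subsection{Proof of Corollary~\ref{cor:profiles}}

(i) If one of the two inequalities fails at $t$, then $t\sim t+2$, and
$\{0,t,t+1,t+2\}$ is a clique. Conversely, suppose that they all hold, and let
$1\le s\le t-2$. Then $h_s\le h_{t-2}\le h_{t-1}$ and
$h_s+h_t\le h_{t-2}+h_t\le2h_{t-1}$, so \eqref{eq:visible} fails at $k=t-1$.
The graph on $\{1,\ldots,T\}$ is therefore a path, and $\omega(h)\le3$.

(ii) Since $h_1<\cdots<h_T$, only $s=0$ is counted in $B_k$. For $1\le s<k<t$ we
have $2\cdot3^k<3^s+3^t$, so the graph is complete.

(iii) By \eqref{eq:omega}, it suffices to show that $\max_kB_k/\ln T\to e$ and
$\max_kF_k/\ln T\to0$ in probability. There are almost surely no ties.

\emph{Backward records.} Join each $k\ge1$ to the nearest higher vertex on its
left. This gives a tree rooted at $0$ in which $k$ has depth $B_k$. Insert the
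vertices in decreasing order of height. The parent of a new vertex is its left
neighbor among the vertices already inserted. Its position relative to those
vertices is uniform and independent of the earlier relative positions, so its
parent is uniform among them. The tree is thus a uniform random recursive tree
on $T+1$ vertices. The height of such a tree, divided by $\ln T$, converges to
$e$ in probability \citep{devroye1987,pittel1994}.

\emph{Forward records.} Condition on $h_k$ and extend $h$ to an infinite
independent sequence. The numbers $(h_t-h_k)/(1-h_k)$, taken over those $t>k$
with $h_t>h_k$, are independent and uniform on $(0,1)$. Their record values
form a Poisson process with intensity $1/(1-x)$
\citep[Section~4.1]{resnick1987}, which is at most $2$ on $(0,1/2]$. Each index
counted by $F_k$ gives a record value that is more than twice the previous one.
So if $F_k>m$, there are distinct record values $x_1,\ldots,x_m$ with
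$x_j<2^{-j}$. The expected number of such tuples is at most
$\prod_{j=1}^m(2\cdot2^{-j})=2^{-m(m-1)/2}$. Taking
$m=\lceil3\sqrt{\ln T}\rceil$ and a union bound over $k$ shows that
$\max_kF_k\le m$ with probability tending to one. \qed

\end{document}
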